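\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\operatorname{cube}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Sep}{\mathsf{PrivateSeparate}}

\title{Which Norms Allow Private Clustering of Easy Instances?}
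\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-tuple clustering problem of Cohen, Kaplan, Mansour, Stemmer and Tsfadia, each record contains one point from each of $k$ far-apart clusters. Without privacy, one record tells the clusters apart, whatever the norm. With privacy, a number of records independent of the dimension suffices in Euclidean space. We show that this depends on the geometry.

For every norm, we prove that the number of records needed to privately output \emph{any} classifier that separates two clusters grows polynomially with the constant in Pisier's property $(\alpha)$. For all unconditional norms and all unitarily invariant matrix norms we give a polynomially matching algorithm. For each unconditional norm we also determine the cost up to a constant factor and a logarithmic additive term. In $\ell_p^d$ with separation $\Delta$, it is $\min\{p,\log d\}/(\eps\Delta)$. In contrast, every Schatten-$p$ norm with $p\neq2$ requires a number of records polynomial in the dimension, at any constant separation.
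\end{abstract}

\section{Introduction}

A general way to achieve differential privacy \cite{DMNS06} is to run a non-private algorithm on many parts of the data and privately aggregate the answers \cite{NRS07}. For clustering, each answer is an unordered set of $k$ centers, and on easy instances these sets nearly coincide. Cohen et al.\ \cite{CKMST21} isolated the resulting aggregation task, called it \emph{$k$-tuple clustering}, and reduced stable $k$-means and the learning of separated Gaussian mixtures to it. We study a version that asks for less.

\begin{definition}[informal, see Definition~\ref{def:sep}]
In the \emph{$k$-tuple separation} problem we are given $n$ unordered $k$-tuples in a normed space. We are promised that there are $k$ balls, at distances at least $\Delta$ times their radii, such that every tuple has one point in each ball. The goal is to output a classifier that labels $99\%$ of the tuples according to the balls.
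\end{definition}

The nearest-neighbor rule of any one input tuple solves this problem, by the triangle inequality alone. That rule is of course not private. In Euclidean space, \cite{CKMST21} showed that it can be repaired: if $\Delta$ is large enough, one may privately test the promise and then publish one tuple with Gaussian noise. Neither $n$ nor $\Delta$ has to grow with the dimension.

Many objects are compared in other norms. Histograms are compared in $\ell_1$, covariance matrices in the operator norm, and density matrices in the trace norm. Clusters that are far apart in these norms need not be far apart in the Euclidean one.

\begin{question}\label{q:main}
In which norms can far-apart clusters be separated privately, with a number of tuples that does not depend on the dimension?
\end{question}

We give a necessary condition for all norms, and show that it is sufficient in the two standard families that contain the examples above.

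\subsection{Our results for the $k$-tuple problem}

Let $G$ be an $m\times m$ matrix of independent standard Gaussians, and let $Y=gg'^{\top}$ for independent standard Gaussian vectors $g,g'\in\R^m$. The two random matrices have the same covariance. For a normed space $\cX$, define
\[
\alpha(\cX)=\sup_{m,\,T}\ \max\left\{\frac{\E\norm{TY}}{\E\norm{TG}},\ \frac{\E\norm{TG}}{\E\norm{TY}}\right\},
\]
where $T$ ranges over nonzero linear maps $\R^{m\times m}\to\cX$. This is the constant in the Gaussian form of Pisier's property $(\alpha)$ \cite{Pis78}, which comes from the study of unconditional structure in Banach spaces.

\begin{theorem}[Every norm]\label{thm:lower}
Let $\eps\le1$, $n\ge2$, $\Delta>4$ and $\delta\le10^{-5}\eps^3/n$. If an $(\eps,\delta)$-differentially private algorithm solves $2$-tuple separation in $\cX$ with $n$ tuples and separation $\Delta$, then
\[
\alpha(\cX)\le C\,(1+\eps n)^5(\Delta\log n)^6 .
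\]
\end{theorem}

A norm on $\R^d$ is \emph{unconditional} if it is unchanged by flipping the signs of coordinates. A norm on $\R^{m\times m}$ is \emph{unitarily invariant} if it depends only on the singular values. Let $n^*(\cX,\Delta)$ be the least $n\ge2$ for which $2$-tuple separation is possible with $(1,10^{-5}/n)$-differential privacy.

\begin{theorem}[Characterization]\label{thm:char}
There is a constant $\Delta_0$ such that for every $\Delta\ge\Delta_0$ and every space $\cX$ with an unconditional or unitarily invariant norm,
\[
c_\Delta\,\alpha(\cX)^{1/6}\ \le\ n^*(\cX,\Delta)\ \le\ C\,\alpha(\cX)^4,
\]
where $c_\Delta>0$ depends only on $\Delta$.
\end{theorem}

\begin{remark}
Our lower bounds allow arbitrary classifiers and unbounded running time. In particular, they apply to algorithms that output $k$ centers, as in \cite{CKMST21}. Our algorithms work for every $k$, but they output classifiers and not centers.
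\end{remark}

The idea of the lower bound is as follows. If the clusters are placed at a random location, then privacy forces the posterior distribution of that location, given the output, to be smooth. Against a smooth posterior, a small multiple of $Y$ has the same effect as the same multiple of $G$, although their norms may be very different. When $Y$ is much longer than $G$, we displace one cluster from the other by $Y$ and use noise of type $G$. When $G$ is much longer, we displace by $G$, and use many copies of $Y$ to imitate Gaussian noise that is far too large to fit in the balls.

In our algorithm, every tuple proposes a distribution over halfspaces that split it. We design the proposals so that those of nearby tuples overlap, and privately select a point of the overlap. An overlap of mass $e^{-Q}$ costs about $Q/\eps$ tuples.

\subsection{Applications}

\noindent{\bf Unconditional Norms.}
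Here we obtain tight bounds. Let $\cube(\cX)$ be the largest number of nonzero vectors $y_i$ with disjoint supports such that $\norm{\sum_iy_i}\le2\min_i\norm{y_i}$. Such vectors span a copy of $\ell_\infty$ with distortion $2$.

\begin{theorem}\label{thm:uncond}
Let $\cX$ have an unconditional norm. For every $k$ there is $C_k=O(k^4)$ such that for $\Delta\ge C_k$, $k$-tuple separation is possible with $(\eps,\delta)$-differential privacy whenever
\[
n\ge\frac{C_k}{\eps}\left(\frac{\log\cube(\cX)}{\Delta}+\log\frac2{\eps\delta}\right).
\]
Conversely, under the hypotheses of Theorem~\ref{thm:lower}, $\ n\ge c\,\dfrac{\log\cube(\cX)}{\eps\Delta}-\dfrac1\eps$.
\end{theorem}

Since $\cube(\ell_p^d)=\min\{d,\lfloor2^p\rfloor\}$, the leading term for $\ell_p^d$ is $\min\{p,\log d\}/(\eps\Delta)$. Thus every fixed $p<\infty$ gives a dimension-free bound, and $p=\infty$ does not.

\smallskip
\noindent{\bf Unitarily Invariant Norms.}
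For matrices, only the Frobenius norm and its equivalents give dimension-free bounds. Let $D(\cX)$ be the ratio between the largest and the smallest value of the norm on the Frobenius unit sphere.

\begin{theorem}\label{thm:matrix}
Let $\cX$ have a unitarily invariant norm. For $\Delta\ge8$, $k$-tuple separation is possible with $(\eps,\delta)$-differential privacy whenever $n\ge\frac C\eps\big(k^4D(\cX)^2+\log\frac2{\eps\delta}\big)$. Conversely, under the hypotheses of Theorem~\ref{thm:lower},
\[
(1+\eps n)^5(\Delta\log n)^6\ge c\sqrt{D(\cX)}.
\]
For the Schatten-$p$ norm on $\R^{m\times m}$, the right-hand side may be replaced by $c\,m^{|1/2-1/p|}$.
\end{theorem}

So diagonal matrices can be separated in the trace norm with $O(\log(2/\eps\delta)/\eps)$ tuples, while general matrices need $m^{\Omega(1)}$.

\subsection{Other Related Work}

FriendlyCore \cite{TCKMS22} simplifies and improves the Euclidean algorithms of \cite{CKMST21}, and Peter, Tsfadia and Ullman \cite{PTU24} prove lower bounds for locating Euclidean clusters. Nissim, Stemmer and Vadhan \cite{NSV16} point out that sample-and-aggregate was formulated in general metric spaces, and ask for extensions of their own aggregator beyond $\R^d$. Dimension-free private learning of Euclidean large-margin halfspaces appears in \cite{NUZ20}. We know of no earlier characterization of the norms in Question~\ref{q:main}.

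Labeling two far unit balls by $\pm1$ gives a partial concept class of Littlestone dimension one. Private learnability of partial classes was studied in \cite{AHHM21,FHMST24}, and a recent paper \cite{RG26} uses random graphs to build a class of Littlestone dimension one that is not privately learnable. We do not claim that phenomenon as new. Our results concern clusters with arbitrarily large separation in a prescribed norm.

Our tracing argument descends from fingerprinting \cite{BUV14,DSSUV15}, in the score form of \cite{CWZ23}; see also \cite{PH24}. A $\log d$ lower bound is known for privately selecting a coordinate \cite{BU17,SU17}, whereas Theorem~\ref{thm:uncond} must rule out all classifiers. Our selection step is a continuous version of the choosing mechanism \cite{BNS13}, itself based on the exponential mechanism \cite{MT07}. It is applied to the regions under densities, as in correlated sampling, which has been used for private aggregation in \cite{GKM21,AAB26}. The distribution $\mu_a$ of Section~\ref{sec:uncond} is the one behind the entropy map of Odell and Schlumprecht \cite{OS94}.

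\section{Preliminaries}

\subsection{Notation}

Spaces are real and finite-dimensional. We write $\norm\cdot$ for the norm of $\cX$ and $|\cdot|_2$ for the Euclidean or Frobenius norm. Absolute values, products, powers and inequalities of vectors are taken coordinatewise. The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural unless indicated, and $\eps,\delta\in(0,1]$. A random classifier is assumed to be jointly measurable in its argument and its randomness.

\subsection{Indistinguishability and Differential Privacy}

Random variables $Z,Z'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[Z\in A]\le e^\eps\Pr[Z'\in A]+\delta$ for all events $A$, and also with $Z,Z'$ exchanged. An algorithm is \emph{$(\eps,\delta)$-differentially private} (DP) if its outputs are $(\eps,\delta)$-indistinguishable on any two databases that differ in one record. A record is a whole tuple, and privacy is required whether or not the promise holds. Integrating the tails of the positive and negative parts gives the following.

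\begin{fact}\label{fact:dp}
If $Z,Z'\in[-M,M]$ are $(\eps,\delta)$-indistinguishable, then $\E Z\le\E Z'+(e^\eps-1)\E|Z'|+2\delta M$.
\end{fact}

\subsection{Concentration Bounds}

\begin{fact}\label{fact:gauss}
Let $N$ be a seminorm on $\R^{m\times m}$ and $Z\in\{G,Y\}$. For $p\ge1$ and $t>0$,
\[
(\E N(Z)^p)^{1/p}\le Cp\,\E N(Z),\qquad\Pr\big[N(Z)<t^2\,\E N(Z)\big]\le Ct .
\]
\end{fact}

For a seminorm of a Gaussian vector these bounds are standard, with $\sqrt p$ in place of $p$ and $t$ in place of $t^2$ \cite{LT91,Lat99}. For $Y$, apply them first to $g$ with $g'$ fixed, and then to the seminorm $g'\mapsto\E_gN(gg'^\top)$.

\begin{fact}[Bobkov and Houdr\'e \cite{BH97}]\label{fact:BH}
Let $\pi$ be the product of any number of copies of the density $\frac\lambda2e^{-\lambda|t|}$. Every bounded Lipschitz $\varphi$ with median $\bar\varphi$ satisfies $\int|\varphi-\bar\varphi|\,d\pi\le\frac C\lambda\int|\nabla\varphi|_2\,d\pi$.
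\end{fact}

\begin{fact}[Hermite expansions]\label{fact:hermite}
In $L^2$ of the standard Gaussian measure, the operator $\chi\mapsto\E_z\,\chi(\,\cdot\,\cos t+z\sin t)$, with $z$ standard Gaussian, multiplies the Hermite component of degree $j$ by $\cos^jt$. A polynomial $\chi$ of degree at most $j$ satisfies $\E|\nabla\chi|_2^2\le j\,\E|\chi|^2$ and $\E|\nabla^2\chi|_2^2\le j^2\,\E|\chi|^2$.
\end{fact}

\section{$k$-Tuples Separation}

A $k$-tuple is a set of $k$ points of $\cX$. The promise is that of \cite{CKMST21}, read in an arbitrary norm.

\begin{definition}[partitioned by $\Delta$-far balls]
Balls $B_a=B(o_a,r_a)$, $a\in[k]$, with distinct centers are \emph{$\Delta$-far} if $\norm{o_a-o_b}\ge\Delta\max\{r_a,r_b\}$ for all $a\ne b$. They \emph{partition} a database $\cT$ of $k$-tuples if every tuple has exactly one point in each ball.
\end{definition}

We always assume $\Delta>4$. Two points of $B_a$ are within $\frac2\Delta\norm{o_a-o_b}$ of each other, while points of $B_a$ and $B_b$ are at least $(1-\frac2\Delta)\norm{o_a-o_b}$ apart. This gives the next fact, which also shows that the clusters do not depend on the choice of balls.

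\begin{fact}\label{fact:nn}
If $\Delta$-far balls partition $\cT$ and $X,X'\in\cT$, then the unique point of $X'$ nearest to $x\in X$ is the one in the same ball as $x$.
\end{fact}

\begin{definition}[separator]\label{def:sep}
A classifier $h\colon\cX\to[k]$ \emph{separates} a partitioned database if the balls can be numbered so that, in at least $99\%$ of the tuples, the point in $B_a$ gets label $a$ for every $a$. An \emph{$(n,\Delta)$-separator} is an algorithm that, given any $n$ tuples partitioned by $\Delta$-far balls, outputs a separating classifier with probability at least $0.99$.
\end{definition}

\section{Our Algorithm}\label{sec:alg}

The geometry enters our algorithm only through a rule for splitting two points. Let $\Omega_0$ be a $\sigma$-finite measure space whose elements $\omega$ index \emph{tests} $f_\omega\colon\cX\to\{\pm1\}$. A \emph{rule} assigns to each ordered pair $x\neq y$ a density $p_{x,y}$ on $\Omega_0$ of total mass at most one.

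\begin{definition}[stable rule]\label{def:stable}
A rule is \emph{$(\Delta,\eta,Q)$-stable} if for all $o\ne o'$ there is a probability density $\nu$ on $\Omega_0$ with the following property. Whenever $\norm{x-o},\norm{y-o'}\le\norm{o-o'}/\Delta$,
\[
\Pr_{\omega\sim\nu}\big[f_\omega(x)=1,\ f_\omega(y)=-1,\ p_{x,y}(\omega)\ge e^{-Q}\nu(\omega)\big]\ge1-\eta .
\]
\end{definition}

\subsection{Algorithm $\Sep$}

Let $\Omega$ be the product of copies of $\Omega_0$, one for each pair $a<b$ in $[k]$. For $\omega=(\omega_{ab})\in\Omega$, say that $a$ beats $b$ at the point $z$ if $f_{\omega_{ab}}(z)=1$, and that $b$ beats $a$ otherwise. Let $h_\omega(z)$ be the label that beats all others at $z$, or $1$ if there is none. For a tuple $X$, let $p_X(\omega)$ be the average of $\prod_{a<b}p_{x_a,x_b}(\omega_{ab})$ over the $k!$ orderings of $X$.

A tuple $X$ \emph{supports} $(\omega,u)\in\Omega\times(0,\infty)$ if $u\le p_X(\omega)$ and $h_\omega$ is injective on $X$. Each tuple supports a set of measure at most one. A supporter $X$ \emph{agrees} with a supporter $X'$ if, for each $x\in X$, the point of $X'$ with the label of $x$ is the unique point of $X'$ nearest to $x$. Every supporter agrees with itself.

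\begin{algo}[$\Sep$]\ \\
Input: a database $\cT=(X_1,\dots,X_n)$, privacy parameters $\eps,\delta$, and a rule.\\
Operation:
\begin{enumerate}
\item Let $s(\omega,u)=\frac1n\big|\{(i,j)\in[n]^2: X_i,X_j\text{ support }(\omega,u)\text{ and }X_i\text{ agrees with }X_j\}\big|$.
\item Let $W_\cT$ be the measure with density $e^{\eps s/4}\,\one[s>0]$ on $\Omega\times(0,\infty)$, together with an atom $\perp$ of mass $6/\delta$.
\item Sample from $W_\cT$, normalized. Output $h_\omega$, or a constant classifier if the sample is $\perp$.
\end{enumerate}
\end{algo}

\subsection{Properties of $\Sep$}

\begin{theorem}[Privacy of $\Sep$]\label{thm:priv}
For every rule, $\Sep$ is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Let $\cT,\cT'$ be neighbors with scores $s,s'$. At most $2n$ pairs involve the changed tuple, so $|s-s'|\le2$. Where $s>0=s'$, the changed tuple is the only supporter. This set has measure at most one, and on it the density is at most $e^{1/2}<2$. Hence $W_\cT(A)\le e^{\eps/2}W_{\cT'}(A)+2$ for every event $A$, and symmetrically. Let $Z,Z'$ be the total masses and $P,P'$ the normalized measures. Then
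\[
P(A)\le\frac{e^{\eps/2}P'(A)Z'+2}{Z}\le\frac{e^{\eps/2}P'(A)(e^{\eps/2}Z+2)+2}{Z}\le e^\eps P'(A)+\frac6Z,
\]
and $Z\ge6/\delta$.
\end{proof}

\begin{theorem}[Utility of $\Sep$]\label{thm:util}
With a $(\Delta,\frac1{1000k^2},Q)$-stable rule, $\Sep$ is an $(n,\Delta)$-separator whenever $n\ge\frac C\eps\big(k^2(Q+1)+\log\frac2{\eps\delta}\big)$.
\end{theorem}
\begin{proof}
Fix $\Delta$-far balls that partition $\cT$. Let $\nu$ be the product of the densities that Definition~\ref{def:stable} gives for the pairs of centers $(o_a,o_b)$, and put $\beta=e^{-k^2Q}/k!$. For each $i$, with probability at least $0.999$ over $\omega\sim\nu$, the classifier $h_\omega$ labels $X_i$ according to the balls and $p_{X_i}(\omega)\ge\beta\nu(\omega)$. By Markov's inequality, with probability at least $1/2$ this holds for $0.998n$ tuples simultaneously. These tuples support $(\omega,u)$ for all $u\le\beta\nu(\omega)$, and they agree by Fact~\ref{fact:nn}. So $s\ge0.996n$ on a set of measure at least $\beta/2$.

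The set $\{s>0\}$ has measure at most $n$. The probability of drawing $\perp$ or a score below $0.99n$ is therefore at most
\[
\frac2\beta\Big(n+\frac6\delta\Big)e^{-0.006\eps n/4}\le0.01 .
\]
If the score is at least $0.99n$, some supporter $X_i$ agrees with at least $0.99n$ supporters. Number the balls by the labels of $X_i$. By Fact~\ref{fact:nn}, all these supporters are labeled according to the balls.
\end{proof}

\section{Our Lower Bound}\label{sec:lower}

In this section $k=2$, labels are $\pm1$, $n\ge2$ and $\delta\le10^{-5}\eps^3/n$. We first reduce lower bounds to an analytic inequality, and then prove that inequality when $\alpha(\cX)$ is large.

\subsection{Tracing an Arbitrary Classifier}

A \emph{model} has three parts. The first is an absolutely continuous prior $\pi$ on a parameter space, which is a Euclidean space or its product with a flat torus. The second is a family of observation densities $\rho_\theta(\xi)$ that, for each $\xi$, are bounded, Lipschitz and $C^1$ in $\theta$. The third is a possibly randomized map from an observation $\xi$ to an ordered pair $(x,y)$ of points of $\cX$. (If $x=y$, which will have probability zero, use a fixed pair.) The \emph{advantage} of $f\colon\cX\to\{\pm1\}$ at $\theta$ is
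\[
a_f(\theta)=\tfrac12\,\E_{\xi\sim\rho_\theta}[f(x)-f(y)]\in[-1,1].
\]

\begin{definition}\label{def:model}
A model is
\begin{itemize}
\item \emph{$(n,\Delta)$-far} if, with probability at least $0.999$ over $\theta\sim\pi$ and $n$ independent observations from $\rho_\theta$, there are $\Delta$-far balls with all $x_i\in B_1$ and all $y_i\in B_2$;
\item \emph{$\sigma$-smooth} if for all $\theta$ and $v$, the variable $\ip{v,\nabla_\theta\log\rho_\theta(\xi)}$ has mean zero and variance at most $|v|_2^2/\sigma^2$ under $\rho_\theta$;
\item \emph{$\tau$-hidden} if for every $f$ and every bounded Lipschitz $\varphi\ge0$,
\begin{equation}\label{eq:hidden}
\Big|\int a_f\varphi\,d\pi\Big|\le\tau\int|\nabla\varphi|_2\,d\pi+0.1\int\varphi\,d\pi .
\end{equation}
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:trace}
If $\cX$ has an $(\eps,\delta)$-DP $(n,\Delta)$-separator, then every $(n,\Delta)$-far, $\sigma$-smooth, $\tau$-hidden model satisfies $\sigma/\tau\le30(\eps n+101)$.
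\end{proposition}

Let $n'=n+\lceil100/\eps\rceil$, so that $\eps n'\le\eps n+101$ and $\delta\le\eps^2/(100n')$. The proposition follows by comparing the next two claims.

\begin{claim}
Some $(\eps,\delta)$-DP algorithm on $n'$ observations outputs $f$ with $\E\,a_f(\theta)\ge1/4$.
\end{claim}
\begin{proof}
Run the separator on the first $n$ pairs, and let $g_i=(f(x_i)-f(y_i))/2$. With probability at least $0.989$, at least $99\%$ of the $g_i$ equal the same element of $\{\pm1\}$. By averaging, some fixed $i\ne j$ satisfy $\Pr[g_ig_j\neq1]\le0.031$. Now replace pairs $i$ and $j$ in the separator's input by fresh copies, while still evaluating $g_i,g_j$ on the original pairs. By privacy, the probability becomes at most $0.031e^2+(1+e)\delta\le1/4$. In this experiment the two original pairs are independent of $f$ given $\theta$, and $(\theta,f)$ has the same law as before. Hence $\E|a_f(\theta)|\ge\E\,a_f(\theta)^2\ge1/2$.

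It remains to fix the sign. Let $\hat a$ be the average of $g_i$ over the other $l=n'-n$ observations, plus Laplace noise of scale $2/(\eps l)$. Output $\sign(\hat a)f$. The two steps use disjoint observations, so the algorithm is $(\eps,\delta)$-DP. Its expected advantage is at least
\[
\E|a_f|-2\,\E|\hat a-a_f|\ge\frac12-2\Big(\frac1{\sqrt l}+\frac2{\eps l}\Big)\ge\frac14.\qedhere
\]
\end{proof}

\begin{claim}
Every $(\eps,\delta)$-DP algorithm on $n'$ observations satisfies $\E\,a_f(\theta)\le0.15+3\eps n'\tau/\sigma$.
\end{claim}
\begin{proof}
Let $S=(\xi_1,\dots,\xi_{n'})$. We may assume that there are finitely many outputs. Indeed, the functions $a_f$ lie in the separable space $L^1(\pi)$, and the posterior given $S$ has a bounded density with respect to $\pi$. So we can round the output to longer and longer initial segments of a dense sequence, and use dominated convergence.

By splitting $\varphi$ into its positive and negative parts, \eqref{eq:hidden} extends to all bounded Lipschitz $\varphi$, with $|\varphi|$ in the last integral. Apply the Hahn--Banach theorem to the subspace $\{(\nabla\varphi,\varphi)\}$ of a product of $L^1(\pi)$ spaces. We get a vector field $U_f$ and a function $b_f$ with $|U_f|_2\le\tau$, $|b_f|\le0.1$ and
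\begin{equation}\label{eq:div}
\int(a_f-b_f)\varphi\,d\pi=\int\ip{U_f,\nabla\varphi}\,d\pi .
\end{equation}
For each fixed $f$ define $t_i(S,f)=\E\big[\ip{U_f(\theta),\nabla\log\rho_\theta(\xi_i)}\mid S\big]$. Taking $\varphi(\theta)=\prod_i\rho_\theta(\xi_i)$ in \eqref{eq:div} gives
\begin{equation}\label{eq:sum}
\sum_it_i(S,f)=\E[a_f(\theta)-b_f(\theta)\mid S]\in[-1.1,1.1].
\end{equation}

From now on $f$ is the output on $S$, and $f_i$ is the output when $\xi_i$ is replaced by a fixed value. The pairs $(S,f)$ and $(S,f_i)$ are $(\eps,\delta)$-indistinguishable. Put $\kappa=\tau/\sigma$. Given $(\theta,f_i)$, the law of $\xi_i$ is $\rho_\theta$. So $\ip{U_{f_i}(\theta),\nabla\log\rho_\theta(\xi_i)}$ has mean zero and second moment at most $\kappa^2$. The same holds for its conditional expectation given $(S,f_i)$, which is $t_i(S,f_i)$.

Let $M=10\kappa\sqrt{n'}/\eps$, and let $I(S,f)$ be the indicator of $\max_j|t_j(S,f)|\le M$. Chebyshev's inequality, privacy and a union bound give
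\[
\Pr[I(S,f)=0]\le n'(e\kappa^2/M^2+\delta)\le0.04\eps^2 .
\]
By privacy again, $\Pr[I(S,f_i)=0]\le0.12\eps^2$. As $t_i(S,f_i)$ has mean zero, Cauchy--Schwarz gives $|\E[(t_iI)(S,f_i)]|\le0.35\eps\kappa$. Fact~\ref{fact:dp} now yields
\[
\E[(t_iI)(S,f)]\le0.35\eps\kappa+(e^\eps-1)\kappa+2\delta M\le3\eps\kappa .
\]
Sum over $i$, and use the bound in \eqref{eq:sum} on the event $I=0$. Since $f$ is independent of $\theta$ given $S$, we obtain $\E\,a_f(\theta)\le0.1+1.1\cdot0.04+3\eps n'\kappa$.
\end{proof}

\subsection{Clusters at a Random Location}

Let $\mathbb T=\R^{m\times m}/(R\mathbb Z)^{m\times m}$, and let $[z]\in[0,R)^{m\times m}$ be the representative of $z\in\mathbb T$. Our parameter is $\theta=(z,u)$. Under $\pi$, the location $z$ is uniform on $\mathbb T$ and $u$ is an independent standard Gaussian vector. For independent standard Gaussians $\zeta,\zeta'$ of the appropriate dimensions, put
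\[
\theta_t=(z+t\zeta,\ u\cos t+\zeta'\sin t),\qquad P_t\varphi(\theta)=\E_{\zeta,\zeta'}\,\varphi(\theta_t).
\]
The operator $P_t$ is self-adjoint in $L^2(\pi)$, preserves integrals, and satisfies $|\nabla P_t\varphi|_2\le P_t|\nabla\varphi|_2$.

We call a real function $\psi$ \emph{$K$-limited} if $\norm\psi_{L^2}\le1$ and $\psi(z,u)=\sum_we^{i\ip{w,z}}\psi_w(u)$, where $w$ ranges over the frequencies of $\mathbb T$ with $|w|_2\le K$, and each $\psi_w$ is a polynomial of degree at most $K^2$. The next lemma says that a smooth density is nearly the square of such a function. Its constants do not depend on any dimension.

\begin{lemma}\label{lem:band}
Let $K\ge1$, and let $\varphi\ge0$ be bounded and Lipschitz with $\int\varphi\,d\pi=1$ and $\int|\nabla\varphi|_2\,d\pi\le10^{-5}K$. Then $\norm{\varphi-\psi^2}_{L^1}\le0.01$ for some $K$-limited $\psi$.
\end{lemma}
\begin{proof}
If $\theta\sim\pi$, then $\theta_t\sim\pi$ for every $t$, and $\frac d{dt}\theta_t$ is a standard Gaussian independent of $\theta_t$. Integrating the derivative of $\varphi(\theta_t)$ up to $t=1/K$ gives
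\[
\E\big(\sqrt\varphi(\theta_t)-\sqrt\varphi(\theta)\big)^2\le\E|\varphi(\theta_t)-\varphi(\theta)|\le10^{-5}.
\]
The left side equals $2\ip{\sqrt\varphi,(1-P_t)\sqrt\varphi}$. On the component of frequency $w$ and Hermite degree $j$, the eigenvalue of $P_t$ is $e^{-t^2|w|_2^2/2}\cos^jt\le e^{-t^2(|w|_2^2+j)/2}$. Let $\psi$ be the projection of $\sqrt\varphi$ to the components with $|w|_2^2+j\le K^2$. Then $2(1-e^{-1/2})\norm{\sqrt\varphi-\psi}_{L^2}^2\le10^{-5}$, and $\norm{\varphi-\psi^2}_{L^1}\le2\norm{\sqrt\varphi-\psi}_{L^2}\le0.01$.
\end{proof}

We use three estimates. The first shows that a rank-one displacement is hard to notice, even when the location is correlated with it.

\begin{lemma}\label{lem:rankone}
Let $u=(g,g')\in\R^{2m}$ and $V(u)=gg'^\top$. For $F\colon\mathbb T\to[-1,1]$, $A>0$, $K\ge1$ and $K$-limited $\psi$,
\[
\frac12\Big|\int\big(F(z+V(u)/A)-F(z)\big)\psi^2\,d\pi\Big|\le\frac{12K^3}A .
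\]
\end{lemma}
\begin{proof}
Let $\psi'(z,u)=\psi(z-V(u)/A,u)$. After a change of variables, the left side is at most $\frac12\norm{\psi'^2-\psi^2}_{L^1}\le\norm{\psi'-\psi}_{L^2}$. By Parseval's identity in $z$,
\[
\norm{\psi'-\psi}_{L^2}^2\le A^{-2}\sum_w\norm{\chi_w}_{L^2}^2,\qquad\text{where }\chi_w=\ip{w,V}\psi_w .
\]
Both $\chi_w$ and $\psi_w$ have degree at most $K^2+2\le3K^2$. Gaussian integration by parts in $g_i$ and in $g'_j$, followed by the product rule and Fact~\ref{fact:hermite}, gives
\[
\norm{\chi_w}_{L^2}^2=\sum_{i,j}w_{ij}\,\E\big[\partial_{g_i}\partial_{g_j'}(\overline{\chi_w}\psi_w)\big]
\le|w|_2\,\E|\nabla^2(\overline{\chi_w}\psi_w)|_2\le K\cdot12K^2\norm{\chi_w}_{L^2}\norm{\psi_w}_{L^2}.
\]
The lemma follows since $\sum_w\norm{\psi_w}_{L^2}^2\le1$.
\end{proof}

The second shows that a sum of rank-one matrices imitates Gaussian noise. The number of terms needed does not depend on $m$, so the sum may have rank far below $m$.

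\begin{lemma}\label{lem:lindeberg}
Let $\Xi=\frac K{\sqrt r}(Y_1+\dots+Y_r)$ for independent copies $Y_j$ of $Y$. For $K$-limited $\psi$,
\[
\big\lVert\E_\Xi\,\psi^2(z-\Xi,u)-\E_G\,\psi^2(z-KG,u)\big\rVert_{L^1}\le CK^8/r .
\]
\end{lemma}
\begin{proof}
We use Lindeberg's method. Write $KG=\frac K{\sqrt r}(G_1+\dots+G_r)$, and exchange the summands one at a time. The moments of $Y$ and $G$ agree up to order three, since both are symmetric with identity covariance. Translations of $z$ preserve the $L^1$ norm. So by Taylor's formula each exchange costs at most
\[
\frac{K^4}{24r^2}\Big(\E\norm{\partial_Y^4(\psi^2)}_{L^1}+\E\norm{\partial_G^4(\psi^2)}_{L^1}\Big),
\]
where $\partial_Z$ is the derivative in $z$ in the direction $Z$. For $Z\in\{Y,G\}$ and $j\le4$, Parseval's identity and Fact~\ref{fact:gauss} give
\[
\E\norm{\partial_Z^j\psi}_{L^2}^2=\sum_w\E\ip{w,Z}^{2j}\,\norm{\psi_w}_{L^2}^2\le(CK)^{2j}.
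\]
By the product rule and Cauchy--Schwarz, $\E\norm{\partial_Z^4(\psi^2)}_{L^1}\le CK^4$. Sum over the $r$ exchanges.
\end{proof}

The third shows that large Gaussian noise hides a Gaussian displacement.

\begin{lemma}\label{lem:gaussian}
Let $u\in\R^{m\times m}$, $F\colon\mathbb T\to[-1,1]$ and $H(z)=\E F(z+KG)$. For bounded Lipschitz $\varphi$,
\[
\frac12\Big|\int\big(H(z+u)-H(z)\big)\varphi\,d\pi\Big|\le\frac1K\int|\nabla\varphi|_2\,d\pi .
\]
\end{lemma}
\begin{proof}
We have $\nabla H(z)=\frac1K\E[G\,F(z+KG)]$, so $|\nabla H|_2\le1/K$. For $t\in[0,1]$, substitute $z-tu$ for $z$ and integrate by parts in $u$:
\[
\int\ip{\nabla H(z+tu),u}\,\varphi(z,u)\,d\pi=\int\big\langle\nabla H(z),(\nabla_u\varphi-t\nabla_z\varphi)(z-tu,u)\big\rangle\,d\pi .
\]
The right side is at most $\frac{\sqrt2}K\int|\nabla\varphi|_2\,d\pi$ in absolute value. Integrate over $t$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

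\begin{proof}
For a small universal constant $c_1$ and a large universal constant $C_1$, set
\[
\sigma=\frac{c_1}{\Delta\log n},\qquad\tau=\frac{\sigma}{31(\eps n+101)},\qquad K=\frac{10^5}\tau,\qquad A=\frac{C_1K^5}\sigma .
\]
Since $A\le C(1+\eps n)^5(\Delta\log n)^6$, it suffices to rule out $\alpha(\cX)>A$. Assuming this inequality, we build an $(n,\Delta)$-far, $\sigma$-smooth, $\tau$-hidden model, which contradicts Proposition~\ref{prop:trace}.

An observation is $\xi=(\tilde z,\tilde u)=\theta_\sigma$. This is $\sigma$-smooth. Indeed, the Fisher information is $\cot^2\sigma\le\sigma^{-2}$ in each direction of $u$. It is $\sigma^{-2}$ in each direction of $z$ before reduction modulo $R$, and the reduction can only decrease it.

In both cases below the advantage has the form $a_f=P_\sigma a$ with $|a|\le1$, and we will prove that
\begin{equation}\label{eq:goal}
\Big|\int a\varphi\,d\pi\Big|\le0.1\quad\text{for every $\varphi$ as in Lemma~\ref{lem:band}.}
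\end{equation}
This implies \eqref{eq:hidden}. To see it, normalize $\int\varphi\,d\pi=1$. If $\int|\nabla\varphi|_2\,d\pi\ge1/\tau$, then \eqref{eq:hidden} is trivial. Otherwise apply \eqref{eq:goal} to $P_\sigma\varphi$.

In both cases the points of $\mathbb T$ that we use differ from $z$ by random displacements that are independent of $z$ and whose laws do not depend on $R$. We choose $R$ last, so large that with probability $1-10^{-4}$ none of the $2n$ displacements wraps around the torus. We assume this event when checking that the model is far.

\smallskip
\noindent\emph{Case 1: some $T$ has $\E\norm{TY}=A$ and $\E\norm{TG}\le1$.}
Take $u\in\R^{2m}$, and map an observation to
\[
x=A\,T[\tilde z+V(\tilde u)/A],\qquad y=A\,T[\tilde z].
\]
Use the centers $A\,T[z]+TV(u)$ and $A\,T[z]$. By Fact~\ref{fact:gauss}, their distance is at least $cA$ with probability $1-10^{-4}$. The points deviate from the centers by $A\sigma T\zeta+T(V(\tilde u)-V(u))$ and $A\sigma T\zeta$. Expanding the product shows that $V(\tilde u)-V(u)$ is a combination of four matrices distributed as $Y$, with coefficients at most $\sigma$ in absolute value. Apply Fact~\ref{fact:gauss} with $p=C\log n$, Markov's inequality and a union bound. With probability $1-10^{-4}$, all $2n$ deviations have norm at most $CA\sigma\log n$. For small $c_1$ the model is therefore $(n,\Delta)$-far.

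Put $F(z)=f(A\,T[z])$. Then $a_f=P_\sigma a$ for $a(z,u)=\frac12\big(F(z+V(u)/A)-F(z)\big)$. Lemmas~\ref{lem:band} and~\ref{lem:rankone} bound the left side of \eqref{eq:goal} by $0.01+12K^3/A\le0.1$.

\smallskip
\noindent\emph{Case 2: some $T$ has $\E\norm{TG}=1$ and $\E\norm{TY}\le1/A$.}
Take $u\in\R^{m\times m}$. Choose $r\le CK^8$ so that the bound of Lemma~\ref{lem:lindeberg} is at most $0.01$. For each observation draw a fresh $\Xi$ as in that lemma, and let
\[
x=T[\tilde z+\tilde u+\Xi],\qquad y=T[\tilde z+\Xi].
\]
The centers $T[z]+Tu$ and $T[z]$ are at distance at least $c$ with probability $1-10^{-4}$. By the triangle inequality and Fact~\ref{fact:gauss}, for large $C_1$,
\[
(\E\norm{T\Xi}^p)^{1/p}\le Cp\,K\sqrt r/A\le p\sigma .
\]
The other terms in the deviations are at most three matrices distributed as $G$, with coefficients at most $\sigma$. As in Case 1, all deviations have norm at most $C\sigma\log n$ with probability $1-10^{-4}$, and the model is $(n,\Delta)$-far.

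Put $F(z)=f(T[z])$. Then $a_f=P_\sigma a$ for $a(z,u)=\frac12\E_\Xi[F(z+u+\Xi)-F(z+\Xi)]$. Define $a'$ in the same way with $KG$ in place of $\Xi$, and let $\psi$ be given by Lemma~\ref{lem:band}. Moving the translations by $\Xi$ and $KG$ onto $\psi^2$, Lemma~\ref{lem:lindeberg} gives $|\int(a-a')\psi^2\,d\pi|\le0.01$. Lemma~\ref{lem:gaussian} gives $|\int a'\varphi\,d\pi|\le10^{-5}$. Therefore
\[
\Big|\int a\varphi\,d\pi\Big|\le2\norm{\varphi-\psi^2}_{L^1}+0.01+10^{-5}\le0.1 .\qedhere
\]
\end{proof}

\section{Unconditional Norms}\label{sec:uncond}

In this section the norm is unconditional, so $|x|\le|y|$ implies $\norm x\le\norm y$.

\subsection{Preliminaries}

An unconditional norm $N$ is \emph{$q$-concave} if $N\big((|x|^q+|y|^q)^{1/q}\big)^q\ge N(x)^q+N(y)^q$ for all $x,y$. It is classical that a Banach lattice without large copies of $\ell_\infty$ can be renormed to be $q$-concave for some $q$; see \cite[Sections 1.d and 1.f]{LT79}. We need a linear relation between $q$ and $\log\cube(\cX)$, so we include a proof. Its last step is James's blocking argument.

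\begin{lemma}\label{lem:renorm}
Let $L=\cube(\cX)+1$ and $q=\lceil5+4\log_2L\rceil$. There is a $q$-concave norm $N$ with $\norm x\le N(x)\le4\norm x$.
\end{lemma}
\begin{proof}
Let $N(x)=\sup(\sum_i\norm{v_ix}^q)^{1/q}$, over finite families of vectors $v_i\ge0$ with $\sum_iv_i^q\le\one$. This is an unconditional norm, and $N\ge\norm\cdot$. It is $q$-concave: if $z^q=|x|^q+|y|^q$, then families $(v_i)$ for $x$ and $(v_i')$ for $y$ combine into the family $(v_i|x|/z,\,v_i'|y|/z)$ for $z$, with $0/0=0$.

Suppose that $(\sum_i\norm{v_ix}^q)^{1/q}>4\norm x$. Let $a$ be the random unit vector that equals $|v_ix|/\norm{v_ix}$ with probability proportional to $\norm{v_ix}^q$. Then $b=(\E a^q)^{1/q}$ satisfies $\norm b<1/4$. For $t\ge1$, let $a^{(t)}$ be the restriction of $a$ to the coordinates where $2^tb<a\le2^{t+1}b$. Since $a\le2b+\sum_ta^{(t)}$, some $t$ has $\E\norm{a^{(t)}}\ge2^{-t-1}$. By Markov's inequality, each coordinate is in the support of $a^{(t)}$ with probability at most $2^{-tq}$.

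Take $2^{tq-1}$ independent copies of $a^{(t)}$, and erase from each the coordinates that lie in the support of another. The resulting vectors $y_i$ have disjoint supports. Given the $i$th copy, each of its coordinates survives with probability at least $1/2$. By Jensen's inequality, $\E\norm{y_i}\ge2^{-t-2}$. As $\norm{y_i}\le1$, we get $\Pr[\norm{y_i}\ge2^{-t-3}]\ge2^{-t-3}$. So in some outcome at least $2^{tq-t-4}$ of the vectors have norm at least $2^{-t-3}$. Their sum is at most $2^{t+1}b$, so its norm is at most $2^{t-1}$.

By the definition of $L$, the sum of any $L$ disjoint nonzero vectors has norm more than twice the smallest of their norms. By induction on blocks, for $L^j$ vectors the factor is more than $2^j$. Hence $2^{tq-t-4}<L^{2t+2}$. This gives $q<5+4\log_2L$, a contradiction.
\end{proof}

The next lemma attaches to each positive vector a distribution on coordinates. Part (2) shows that nearby vectors get overlapping distributions.

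\begin{lemma}\label{lem:mu}
Let $N$ be $q$-concave, $q\ge1$. For every vector $a$ with positive coordinates there is a distribution $\mu_a$ on $[d]$ with the following properties.
\begin{enumerate}
\item For all $z\ge0$, $\quad\E_{j\sim\mu_a}[z_j/a_j]\le N(z)/N(a)\le\big(\E_{j\sim\mu_a}(z_j/a_j)^q\big)^{1/q}$.
\item If $b$ has positive coordinates, $N(a-b)\le\gamma N(b)$ and $\eta>0$, then
\[
\Pr_{j\sim\mu_b}\big[\mu_a(j)<e^{-(1+3\gamma q)/\eta}\mu_b(j)\big]\le\gamma+\eta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi(v)=N(v^{1/q})^q$ is superadditive and homogeneous on $\R^d_+$, hence concave. Let $w$ be a supergradient at the interior point $a^q$. By homogeneity, $\Phi(v)\le\ip{w,v}$ for all $v\ge0$, with equality at $a^q$. In particular $w\ge0$. So $\mu_a(j)=w_ja_j^q/N(a)^q$ is a distribution that satisfies the upper bound in (1). For small $t>0$,
\[
tN(z)\ge N(a)-N(a-tz)\ge N(a)\Big(1-\big(\E_{\mu_a}(1-tz_j/a_j)^q\big)^{1/q}\Big).
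\]
Dividing by $t$ and letting $t\to0$ gives the lower bound.

For (2), put $t=(3\gamma+1/q)/\eta$ and $J=\{j:\mu_a(j)<(1+t)^{-q}\mu_b(j)\}$. The set $J$ contains the event in question. Let $v=\one+t\one_J$. Since $(1+t)^q\mu_a(J)\le1$, the upper bound at $a$ gives
\[
N(va)\le2^{1/q}N(a)\le(1+1/q)(1+\gamma)N(b).
\]
The lower bound at $b$ gives
\[
N(va)\ge N(vb)-(1+t)N(a-b)\ge\big(1+t\mu_b(J)-(1+t)\gamma\big)N(b).
\]
Together these give $t\mu_b(J)\le t\gamma+3\gamma+1/q=t(\gamma+\eta)$.
\end{proof}

\subsection{A Stable Rule}

\begin{proposition}\label{prop:stumps}
For $\eta\in(0,1)$ and $\Delta\ge102/\eta$, every $q$-concave norm $N$ has a $(\Delta,\eta,Q)$-stable rule with $Q\le C(1+q/\Delta)/\eta$.
\end{proposition}
\begin{proof}
The tests are $z\mapsto\pm\sign(z_j-t)$, with counting measure on $j$ and on the sign, and Lebesgue measure on $t$. For $x\ne y$ define the positive vector
\[
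a(x,y)=|x-y|+\frac{N(x-y)}{\Delta N(\one)}\,\one .
\]
With $a=a(x,y)$, the rule draws $j\sim\mu_a$, a uniform sign, and a uniform $t$ within distance $a_j$ of $(x_j+y_j)/2$. Its density on this range is $\mu_a(j)/(4a_j)$.

Fix $o\ne o'$, and scale so that $N(o-o')=1$. Let $b=a(o,o')$, so $N(b)\ge1$. Let $\nu$ draw $j\sim\mu_b$, take the sign of $o_j-o_j'$ (plus in case of a tie), and draw a uniform $t$ within distance $b_j/8$ of the midpoint $(o_j+o_j')/2$. Its density on this range is $4\mu_b(j)/b_j$.

Suppose $N(x-o),N(y-o')\le1/\Delta$, and let $a=a(x,y)$. Then $N(a-b)\le2/\Delta+2/\Delta^2\le3/\Delta$. Hence the vector
\[
v=|x-o|+|y-o'|+|a-b|+(b-|o-o'|)
\]
has $N(v)\le6/\Delta$. By Lemma~\ref{lem:mu}(1) and Markov's inequality, $v_j\le b_j/8$ except with $\mu_b$-probability $48/\Delta$.

For such $j$ we have $|o_j-o'_j|\ge7b_j/8$. So $x_j$ and $y_j$ lie on the correct sides of the midpoint, at distance at least $5b_j/16$ from it, and the test is correct on both. Moreover, $|t-(x_j+y_j)/2|\le b_j/4\le a_j\le9b_j/8$. Thus $p_{x,y}/\nu\ge\mu_a(j)/(18\mu_b(j))$. Finally, apply Lemma~\ref{lem:mu}(2) with $\gamma=3/\Delta$ and $\eta/2$. The total failure probability is at most $51/\Delta+\eta/2\le\eta$, with $Q=\log18+2(1+9q/\Delta)/\eta$.
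\end{proof}

\begin{remark}[Run time]
For $\ell_p$ with $p<\infty$ we may take $q=p$ and $\mu_a(j)\propto a_j^p$. For fixed $k$, the density of $W_\cT$ is then constant on each of polynomially many explicit boxes, so $\Sep$ uses $\mathrm{poly}(n,d)$ real arithmetic operations. We make no claim about the running time for general norms.
\end{remark}

\subsection{Proving Theorem~\ref{thm:uncond}}

\begin{proof}
Balls that are $\Delta$-far in $\cX$ are contained in balls that are $\Delta/4$-far in the norm $N$ of Lemma~\ref{lem:renorm}. The upper bound therefore follows from Proposition~\ref{prop:stumps} and Theorems~\ref{thm:priv} and~\ref{thm:util}.

For the lower bound let $L=\cube(\cX)$. We may assume $L\ge49$, since otherwise the claim is trivial for small $c$. Take disjoint $y_1,\dots,y_L$ with $\min_j\norm{y_j}=1$ and $\norm{\sum_jy_j}\le2$. The map $Tv=\sum_jv_jy_j$ satisfies $\max_j|v_j|\le\norm{Tv}\le2\max_j|v_j|$.

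Let $\pi$ be the measure of Fact~\ref{fact:BH} on $\R^L$ with $\lambda=(\log L)/(2\Delta)$. An observation is $\xi=\theta+\zeta$, where the coordinates of $\zeta$ are independent with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. It is mapped to $(x,y)=(T\xi,-T\xi)$. We check the three conditions of Definition~\ref{def:model}.

The noise density is $C^1$ on $\R$ and has Fisher information $10$, so the model is $10^{-1/2}$-smooth. All points lie within distance $2$ of $\pm T\theta$, and
\[
\Pr\big[\max_j|\theta_j|<\Delta\big]=(1-L^{-1/2})^L\le e^{-\sqrt L}\le0.001 .
\]
So the model is $(n,\Delta)$-far. Finally, $a_f(-\theta)=-a_f(\theta)$ for every $f$, because the noise is symmetric. Hence $\int a_f\,d\pi=0$, and Fact~\ref{fact:BH} gives
\[
\Big|\int a_f\varphi\,d\pi\Big|\le\int|\varphi-\bar\varphi|\,d\pi\le\frac C\lambda\int|\nabla\varphi|_2\,d\pi .
\]
The model is $(C/\lambda)$-hidden, and Proposition~\ref{prop:trace} yields $\lambda\le C(1+\eps n)$.
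\end{proof}

\section{Unitarily Invariant Norms}

\subsection{A Stable Rule}

The following rule works in any space that is close to Euclidean.

\begin{proposition}\label{prop:euclid}
Suppose that $\norm x\le|x|_2\le D\norm x$ for all $x$. For $\Delta\ge8$ and $\eta\in(0,1)$, there is a $(\Delta,\eta,CD^2/\eta)$-stable rule.
\end{proposition}
\begin{proof}
The tests are $z\mapsto\sign(\ip{w,z}-t)$, with Lebesgue measure on $(w,t)$. The rule draws a standard Gaussian $w$, and then a uniform $t$ between $\ip{w,y}$ and $\ip{w,x}$.

Scale so that $\norm{o-o'}=1$, and let $\bar o=(o+o')/2$. Choose $v$ of dual norm one with $\ip{v,o-o'}=1$; then $|v|_2\le1$. Put $\lambda=12D/\sqrt\eta$. Let $\nu$ draw $w=g+\lambda v$ with $g$ standard Gaussian, and a uniform $t$ within distance $\lambda/8$ of $\ip{w,\bar o}$.

Fix $x,y$ as in Definition~\ref{def:stable}. Both are within Euclidean distance $D$ of $\bar o$. By Chebyshev's inequality, except with probability $132D^2/\lambda^2\le\eta$,
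\[
|\ip{g,x-\bar o}|\le\lambda/8,\qquad|\ip{g,y-\bar o}|\le\lambda/8,\qquad\ip{g,v}\le\lambda/2 .
\]
On this event $\ip{w,x-\bar o}$ and $\ip{w,\bar o-y}$ lie in $[\lambda/4,3\lambda/4]$. So the test is correct, and the ratio of the two densities of $t$ is at least $1/6$. The ratio of the densities of $w$ is $\exp(-\lambda\ip{g,v}-\lambda^2|v|_2^2/2)\ge e^{-\lambda^2}$.
\end{proof}

\subsection{Proving Theorems~\ref{thm:matrix} and~\ref{thm:char}}

The next lemma is a quantitative form of the classical fact that non-Hilbertian spaces of matrices lack unconditional structure \cite{GL74,Pis78}.

\begin{lemma}\label{lem:matrix}
Let $\cX$ be unitarily invariant, scaled so that $\norm Z=|Z|_2$ for matrices of rank one. For every $Z\ne0$, $\ \alpha(\cX)\ge c\max\{\norm Z/|Z|_2,\ |Z|_2/\norm Z\}$. In particular, $\alpha(\cX)\ge c\sqrt{D(\cX)}$.
\end{lemma}
\begin{proof}
Let $T$ be left multiplication by $Z/\sqrt m$. Then $\E\norm{TY}=\E|Zg|_2\cdot\E|g'|_2/\sqrt m$ lies between $c|Z|_2$ and $|Z|_2$. The expected operator norm of $G$ is at most $2\sqrt m$, so $\E\norm{TG}\le2\norm Z$.

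For the reverse bound let $P=(GG^\top)^{1/2}$. By the polar decomposition, $\norm{ZG}=\norm{ZP}$. By rotation invariance, $\E P$ is $\E\operatorname{tr}P/m$ times the identity. Also $\E\operatorname{tr}P\ge cm^{3/2}$, since $\operatorname{tr}P\ge|G|_2^2/\norm G_{\rm op}$. Jensen's inequality gives $\E\norm{TG}\ge c\norm Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
After scaling the norm, the upper bound follows from Proposition~\ref{prop:euclid} and Theorems~\ref{thm:priv} and~\ref{thm:util}. The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:matrix}. For the Schatten norms, take $Z$ to be the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:lower} gives $\alpha(\cX)\le C\Delta^6(n^*)^6$, which is the lower bound. For the upper bound in the unitarily invariant case, Lemma~\ref{lem:matrix} gives $D(\cX)^2\le C\alpha(\cX)^4$.

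In the unconditional case, let $y_1,\dots,y_m$ attain $m=\cube(\cX)$, and put $TZ=\sum_jZ_{jj}y_j$. For $m\ge2$ we have $\E\max_j|G_{jj}|\le C\sqrt{\log m}$. We also have $\E\max_j|g_jg_j'|\ge c\log m$, because $\Pr[|g_jg_j'|>t]\ge ce^{-2t}$. Hence $\log\cube(\cX)\le C\alpha(\cX)^2$.

In both cases, Theorems~\ref{thm:uncond} and~\ref{thm:matrix} with $k=2$, $\eps=1$ and $\delta=10^{-5}/n$ show that any $n\ge C(\alpha(\cX)^4+\log n)$ suffices. As $\alpha(\cX)\ge1$, there is such an $n$ of order $\alpha(\cX)^4$.
\end{proof}

\section{Conclusion}

Separation between clusters makes them easy to tell apart in every norm, but makes this easy under privacy only in some. Property $(\alpha)$ is always necessary, and it is sufficient for unconditional and unitarily invariant norms. We have not shown that it is sufficient for all norms, and our exponents for the Schatten norms do not match. It would also be useful to reduce the large constant separation in Theorem~\ref{thm:uncond}, and to label all tuples correctly at the same cost.

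\end{document}
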